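# A Large-Update Interior-Point Method for $P_*(\kappa)$ Linear Complementarity Problems with an Iteration Bound in Terms of the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The published iteration bounds of interior-point methods for general $P_*(\kappa)$ linear complementarity problems grow at least like the square root of the dimension $n$. We present a large-update method whose bound depends on the rank $r$ of the matrix and is still linear in $\kappa$. Given $\kappa$ and a strictly feasible point with gap $n$ and complementarity products at least $n^{-O(1)}$, it reaches gap $\varepsilon\le1$ in
$$O\Big((1+\kappa)\min\{\sqrt r\,\log n,\ \sqrt n\}\,\log\frac n\varepsilon\Big)$$
iterations. An iteration approximately evaluates the gradient and Hessian of a barrier function and solves one trust-region subproblem. The bound is below the classical one when $r\log^2n=o(n)$, and of the same order otherwise.

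**Keywords:** linear complementarity problem, $P_*(\kappa)$ matrix, interior-point method, large-update method, low rank, Lewis weights.

**AMS Subject Classification:** 90C33, 90C51

## 1. Introduction

Interior-point methods (IPMs) give polynomial complexity bounds for linear optimization (LO), for convex quadratic optimization, and for the monotone linear complementarity problem (LCP), which contains both. We consider the more general problem

$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\ s\ge0,\tag{LCP}$$

where $M\in\mathbb R^{n\times n}$ is a nonzero $P_*(\kappa)$ matrix, $q\in\mathbb R^n$ and $n\ge2$.

Kojima et al. [9] introduced this class and obtained the iteration bound $O((1+\kappa)\sqrt n\log\frac n\varepsilon)$. Large-update methods based on kernel functions go back to Peng, Roos and Terlaky [15]. Amini and Peyghami [2] analyzed such a method for (LCP) and stated the bound $O(a\sqrt n(\log n)^{1+1/a}\log\frac n\varepsilon)$, where $a\ge1$ is a parameter of their kernel. That bound suppresses a factor $1+2\kappa$ coming from their step size. The best published bound for large-update kernel methods is $O((1+\kappa)\sqrt n\log n\log\frac n\varepsilon)$; see Lesaja and Roos [11]. Wide-neighborhood methods avoid the factor $\log n$ [16]. Recently, Ma, Végh and Vladu [12] showed that
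$$O\big(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\}\big)\tag{1.1}$$
iterations reduce the gap by a constant factor.

For LO, Lee and Sidford [10] replaced $\sqrt n$ by the square root of the rank, up to logarithms; a primal-dual version is given in [3]. Their analysis balances a change of weights against the Newton step that it causes, and it needs the orthogonality of the primal and dual directions. When $\kappa>0$, the Newton step can be longer by a factor of order $\sqrt{1+\kappa}$, and the balance is lost. Gordon [7] used low rank to make iterations cheaper for a class of monotone LCPs, but their number remains of order $\sqrt n$. We know of no published iteration bound in terms of the rank for $\kappa>0$.

The aim of this paper is to prove such a bound without increasing the power of $\kappa$. Let $r=\operatorname{rank}M$, let $(x^0,s^0)$ be any strictly feasible pair, and put
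$$G_0=(x^0)^Ts^0,\qquad \Gamma=\frac{G_0}{\min_i x_i^0s_i^0}.$$
Given $\kappa$ and $0<\varepsilon\le G_0$, our method reaches gap $\varepsilon$ in
$$O\Big(\min\{\sqrt r\,\log n,\ \sqrt n\}\Big[(1+\kappa)\log\frac{2G_0}{\varepsilon}+\log\Gamma\Big]\Big)\tag{1.2}$$
iterations. Thus the best large-update bound holds with $\sqrt r$ in place of $\sqrt n$. For a start as in the abstract, (1.2) is never worse than the bounds of [2, 9, 11]. Per constant-factor reduction of the gap, it improves (1.1) whenever $r\log^2n=o(n)$ and $(1+\kappa)r\log^2n=o(n^{9/4})$. We claim no improvement over (1.1) outside this range, in particular not for matrices of full rank.

The method does not follow a central path of (LCP). It keeps a running average $\bar z$ of its iterates, and it keeps the current iterate $z$ near the barrier center of the LO problem obtained by linearizing the gap at $\bar z$. The centering problem is then convex, so any self-concordant barrier can be used. The $P_*(\kappa)$ property makes the gap at $\bar z$ decrease, while the gap at $z$ pays for the distance that $z$ travels.

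Several ingredients come from earlier work. Moving toward the minimizer of a linearization is the method of Frank and Wolfe [6]. Its smoothed and averaged form is familiar from fictitious play [8] and is related to Hessian gradient flows [1]. Trust-region steps in IPMs for nonconvex quadratic problems were used by Ye [18]. Lemma 3.4 is a quantitative form of a theorem of Cottle, Pang and Venkateswaran [4]. The barrier in Section 3 is that of Lee and Sidford [10]. We include a short proof of its self-concordance, which gives $\log^2n$ where [10] has $\log^5n$.

Section 2 reduces the dimension of the problem and states the algorithm. Section 3 treats the barrier and the growth of the gap. Section 4 analyzes one step, and Section 5 counts the iterations.

Products and quotients of vectors are componentwise, $[t]_+=\max\{t,0\}$, and $\log$ is the natural logarithm. For $H\succ0$ we write $\|d\|_H=(d^THd)^{1/2}$. Throughout, $K=1+4\kappa$.

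## 2. Preliminaries

**Definition 2.1.** Let $\kappa\ge0$. A matrix $M$ is a $P_*(\kappa)$ matrix if, for all $y\in\mathbb R^n$,
$$y^TMy+4\kappa\sum_{i=1}^n[y_i(My)_i]_+\ge0 .$$

**Proposition 2.2** ([17]; see also [12, Theorem 2.6]). *If $M$ is a $P_*(\kappa)$ matrix, then so is $M^T$.*

A cone is *proper* if it is closed, convex, pointed and has nonempty interior.

**Definition 2.3.** A *$\nu$-normal barrier* for a proper cone $\mathcal D$ is a $C^3$ function $B$ on $\operatorname{int}\mathcal D$ that has a positive definite Hessian, tends to $+\infty$ at the boundary, and satisfies
$$|D^3B(z)[d,d,d]|\le2\|d\|_z^3,\qquad B(\lambda z)=B(z)-\nu\log\lambda\quad(\lambda>0).$$
Here $\|d\|_z=\|d\|_{\nabla^2B(z)}$. The dual norm is denoted by $\|\cdot\|_z^*$.

**Proposition 2.4** ([14, Chapter 2]). *Let $B$ be a $\nu$-normal barrier for $\mathcal D$, and let $z\in\operatorname{int}\mathcal D$.*

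a) *We have $\nu\ge1$, $-\nabla B(z)^Tz=\nu$ and $\|z\|_z=\|\nabla B(z)\|_z^*=\sqrt\nu$.*

b) *If $\lambda=\|d\|_z<1$, then $z+d\in\operatorname{int}\mathcal D$, $\ \|\cdot\|_{z+d}\ge(1-\lambda)\|\cdot\|_z$, and*
$$\|\nabla B(z+d)-\nabla B(z)-\nabla^2B(z)d\|_z^*\le\frac{\lambda^2}{1-\lambda}.$$

c) *For every $z'\in\mathcal D$, we have $\|z'\|_z\le-\nabla B(z)^Tz'$.*

d) *The function $B_*(g)=\max_z\{-g^Tz-B(z)\}$ is a $\nu$-normal barrier for the dual cone.*

We first rewrite (LCP) in fewer variables. Let $A\in\mathbb R^{n\times m}$, with rows $a_i^T$, have full column rank and a range that contains $q$ and the ranges of $M$ and $M^T$. Such a matrix exists with $m\le2r+1$; the choice $A=I$ is also allowed. Put
$$\mathcal C=\{v:Av\ge0\},\qquad\mathcal C^*=\{A^Tx:x\ge0\},\qquad\mathcal D=\mathcal C^*\times\mathcal C .$$
Since $s^0>0$ lies in the range of $A$, these cones are proper and no $a_i$ is zero.

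Let $A^\dagger=(A^TA)^{-1}A^T$, $\tilde M=A^\dagger M(A^\dagger)^T$ and $\tilde q=A^\dagger q$. Then $M=A\tilde MA^T$ and $q=A\tilde q$. Hence the map $(x,s)\mapsto z=(g,v)=(A^Tx,A^\dagger s)$ sends the feasible pairs of (LCP) onto
$$\mathcal Z=\{(g,v)\in\mathcal D:\ v=\tilde Mg+\tilde q\}.$$
The image $z^0$ of $(x^0,s^0)$ lies in $\operatorname{int}\mathcal D$. Feasible directions belong to $\mathcal L=\{(g,\tilde Mg):g\in\mathbb R^m\}$.

Define $J(g,v)=(v,g)$ and
$$\langle z,z'\rangle=(Jz)^Tz',\qquad G(z)=\tfrac12\langle z,z\rangle=g^Tv .$$
The symmetric form $\langle\cdot,\cdot\rangle$ is nonnegative on $\mathcal D\times\mathcal D$. For images of feasible pairs,
$$\langle z,z'\rangle=x^Ts'+(x')^Ts,\qquad G(z)=x^Ts .$$
So it suffices to find $z\in\mathcal Z$ with $G(z)\le\varepsilon$.

Let $\beta$ be a $\vartheta$-normal barrier for $\mathcal C$. Then $B(g,v)=\beta_*(g)+\beta(v)$ is a $\nu$-normal barrier for $\mathcal D$, with $\nu=2\vartheta$. The distance of $z$ from the center for a cost vector $c\in\mathbb R^{2m}$ is measured by
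$$\delta(z,c)=\max\{(c+\nabla B(z))^Td:\ d\in\mathcal L,\ \|d\|_z\le1\}.$$
We call $(z,c)$ *centered* if $z\in\mathcal Z\cap\operatorname{int}\mathcal D$ and $\delta(z,c)\le0.01$. We fix the parameters
$$\tau=40K\nu,\qquad\bar\alpha=\frac1{200\sqrt\nu},\qquad\mu_0=\frac{G_0}{K\nu}.$$

A *step* from $(z,c)$ with parameter $\mu>0$ is defined as follows. Take a vector $\ell$ and a symmetric matrix $H$ with
$$\|\ell-\nabla B(z)\|_z^*\le0.001,\qquad0.999\,\nabla^2B(z)\preceq H\preceq1.001\,\nabla^2B(z).\tag{2.1}$$
Let $d_0$ minimize $(c+\ell)^Td+\frac12\|d\|_H^2$ over $\mathcal L$. Let $d$ be a global solution of the trust-region subproblem
$$\min_{d\in\mathcal L}\Big\{\frac{G(z+d)}\mu-c^Td+\frac{\|d-d_0\|_H^2}{2\bar\alpha}:\ \|d-d_0\|_H\le\frac1{20}\Big\}.\tag{2.2}$$
By the optimality conditions for such problems [13], there is a multiplier $\lambda\ge0$ such that $d$ globally minimizes, over all of $\mathcal L$, the objective plus $\frac\lambda2\|d-d_0\|_H^2$. Moreover, $\lambda=0$ unless the constraint is active. Define the *step size* $\alpha=(1/\bar\alpha+\lambda)^{-1}\in(0,\bar\alpha]$. Then
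$$d\ \text{ minimizes }\ \alpha\Big(\frac{G(z+d)}\mu-c^Td\Big)+\frac12\|d-d_0\|_H^2\ \text{ over }\mathcal L,\tag{2.3}$$
and $\alpha=\bar\alpha$ or $\|d-d_0\|_H=\frac1{20}$. The result of the step is
$$z_+=z+d,\qquad c_+=(1-\alpha)c+\frac\alpha\mu Jz_+ .\tag{2.4}$$
The stationarity conditions for $d_0$ and $d$ add up to the modified Newton system
$$Hd+\ell+c_+\ \perp\ \mathcal L .\tag{2.5}$$

The *starting procedure* begins with $z=z^0$, $\rho=1$, $y=0$ and $c=c^0:=-\ell$, where $\ell$ satisfies (2.1) at $z^0$. It takes steps with parameter $\mu_0$, and after each step it sets
$$\rho:=(1-\alpha)\rho,\qquad y:=(1-\alpha)y+\alpha z_+ .$$
It stops as soon as $\rho\le\frac12$ and $\rho\,(c^0)^Tz\le0.004$. It returns $z$, $\bar z=y/(1-\rho)$ and $\bar\mu=\mu_0/(1-\rho)$.

The main loop uses the proximity function
$$\Psi=\frac{G(z)+G(\bar z)+K\nu\bar\mu}{\mu}.$$

**Algorithm 1.**

> **Input:** $\kappa$; a strictly feasible pair $(x^0,s^0)$; the barrier $\beta$; an accuracy $\varepsilon>0$; an update parameter $0<\theta<1$.
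>
> Compute $z,\bar z,\bar\mu$ by the starting procedure; $\mu:=\mu_0$;
> **loop**
> &emsp;**while** $\Psi>\tau$ **do**
> &emsp;&emsp;compute $d$ and $\alpha$ for the step from $(z,\,J\bar z/\bar\mu)$ with parameter $\mu$;
> &emsp;&emsp;$z:=z+d$;
> &emsp;&emsp;$\bar\mu:=\big((1-\alpha)/\bar\mu+\alpha/\mu\big)^{-1}$;
> &emsp;&emsp;$\bar z:=\bar z+(\alpha\bar\mu/\mu)(z-\bar z)$;
> &emsp;**end**
> &emsp;**if** $\tau\mu\le\varepsilon$ **then** return $z$;
> &emsp;$\mu:=(1-\theta)\mu$;
> **end**

**Remark 2.5.** The updates of $\bar\mu$ and $\bar z$ change $c=J\bar z/\bar\mu$ exactly as in (2.4). The iteration count is the total number of steps, including those of the starting procedure. Since $\theta$ may be any constant, this is a large-update method.

## 3. The barrier function and growth behavior

For $A=I$ we may take $\beta(v)=-\sum_i\log v_i$, with $\vartheta=n$. For general $A$ we apply the barrier term $t^{-p}/p$ to slacks that are scaled by an optimal ellipsoid. Let $p=4+\log n$. For $v\in\operatorname{int}\mathcal C$ and $s=Av$, define
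$$\phi(v)=\min_{Y\succ0}F(v,Y),\qquad F(v,Y)=-\frac12\log\det Y+\frac1p\sum_{i=1}^n\Big(\frac{\sqrt{a_i^TYa_i}}{s_i}\Big)^p .\tag{3.1}$$
Up to an additive constant, $\phi$ is the Lewis weight barrier of [10].

The function $F(v,\cdot)$ has a positive definite Hessian. It tends to $+\infty$ at singular matrices and at infinity, because the $a_i$ span $\mathbb R^m$. So the minimizer $Y=Y(v)$ is unique and smooth in $v$. With
$$w_i=\Big(\frac{\sqrt{a_i^TYa_i}}{s_i}\Big)^p,\qquad u_i=\frac{Y^{1/2}a_i}{\|Y^{1/2}a_i\|},$$
the optimality condition reads
$$\sum_{i=1}^nw_iu_iu_i^T=I .\tag{3.2}$$
In particular, $w_i\le1$ and $\sum_iw_i=m$.

**Lemma 3.1.** *Let $h\ne0$. Then $S:=D^2\phi(v)[h,h]>0$ and $|D^3\phi(v)[h,h,h]|\le16p\,S^{3/2}$.*

*Proof.* Put $\eta_i=a_i^Th/s_i$. Write $Y(v+th)=Y^{1/2}\exp(2Z(t))Y^{1/2}$ with $Z(t)$ symmetric and $Z(0)=0$, and let $Z=Z'(0)$. Replacing $Z(t)$ by $tZ$ moves the minimizer by $O(t^2)$, so it changes the value of $F$ by $O(t^4)$. Hence
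$$\phi(v+th)=-\tfrac12\log\det Y-t\operatorname{tr}Z+\frac1p\sum_iw_i\exp(pL_i(t))+O(t^4),$$
where
$$L_i(t)=\tfrac12\log\big(u_i^T\exp(2tZ)u_i\big)-\log(1+t\eta_i).$$
Let $\zeta_i=u_i^TZu_i$ and $V_i=u_i^T(Z-\zeta_iI)^2u_i$. At $t=0$ we have $L_i=0$ and
$$L_i'=\zeta_i-\eta_i,\qquad L_i''=2V_i+\eta_i^2,\qquad L_i'''=4u_i^T(Z-\zeta_iI)^3u_i-2\eta_i^3 .$$
Consequently,
$$S=\sum_iw_i\big(pL_i'^2+L_i''\big),\qquad D^3\phi(v)[h,h,h]=\sum_iw_i\big(p^2L_i'^3+3pL_i'L_i''+L_i'''\big).$$
Thus $S\ge\sum_iw_i\eta_i^2>0$. By (3.2),
$$\|Z\|_F^2=\sum_iw_i(V_i+\zeta_i^2)\le\sum_iw_i\big(V_i+2L_i'^2+2\eta_i^2\big)\le2S .$$

Next let $\tilde h=Y^{-1/2}h$, so that $\eta_i=w_i^{1/p}u_i^T\tilde h$. Separating the indices with $w_i\ge e^{-p}$ from the others gives
$$\|\tilde h\|^2=\sum_iw_i(u_i^T\tilde h)^2\le e^2S+ne^{-p}\|\tilde h\|^2=e^2S+e^{-4}\|\tilde h\|^2 .$$
Therefore $|\eta_i|\le\|\tilde h\|\le3\sqrt S$, and the spectral norm of $Z$ satisfies $\|Z\|\le1.5\sqrt S$. It follows that
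$$|L_i'|\le4.5\sqrt S,\qquad|L_i'''|\le8\|Z\|V_i+2|\eta_i|^3\le6\sqrt S\,L_i'' .$$
So the third derivative is at most $(13.5p+6)S^{3/2}\le16pS^{3/2}$ in absolute value. ■

**Corollary 3.2.** *The function $\beta=64p^2\phi$ is a $\vartheta$-normal barrier for $\mathcal C$, with $\vartheta=64mp^2$.*

*Proof.* The conditions on the derivatives follow from Lemma 3.1. The identity $F(\lambda v,\lambda^2Y)=F(v,Y)-m\log\lambda$ gives the homogeneity.

Let $v$ tend to a boundary point of $\mathcal C$. Since $w_i\le1$, we have $a_i^TYa_i\le s_i^2$ for all $i$. So $Y$ stays bounded, and $a_i^TYa_i\to0$ for some $i$. Thus $\det Y\to0$, and $\phi(v)=-\frac12\log\det Y+m/p\to\infty$. ■

We turn to the gap. The next two lemmas are the only places where the $P_*(\kappa)$ property is used. The first is standard; compare [9].

**Lemma 3.3.** *For all $z,z'\in\mathcal Z$, we have $\langle z,z'\rangle\le K\big(G(z)+G(z')\big)$.*

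*Proof.* Take feasible preimages and put $y=x-x'$. Then
$$y^TMy=G(z)+G(z')-\langle z,z'\rangle,\qquad[y_i(My)_i]_+\le x_is_i+x_i's_i' .$$
Now apply Definition 2.1. ■

**Lemma 3.4.** *For every $\bar z\in\mathcal Z$ there is $z'\in\mathcal Z$ with $\langle\bar z,z'-\bar z\rangle\le-G(\bar z)/K$.*

*Proof.* Let $(\bar x,\bar s)$ be a feasible preimage of $\bar z$. Minimizing $\langle\bar z,z'-\bar z\rangle$ over $\mathcal Z$ amounts to the LO problem
$$\min\{(\bar s+M^T\bar x)^T\Delta x:\ \bar x+\Delta x\ge0,\ \bar s+M\Delta x\ge0\}.$$
It is feasible and bounded below by $-2G(\bar z)$. Let $-\gamma$ be its optimal value. By duality there are $\hat x,\hat s\ge0$ with
$$\bar s+M^T\bar x=\hat s+M^T\hat x,\qquad\gamma=\sum_i\gamma_i,\qquad\gamma_i=\bar x_i\hat s_i+\hat x_i\bar s_i\ge0 .$$
For $y=\bar x-\hat x$ we get $M^Ty=\hat s-\bar s$, and so
$$y_i(M^Ty)_i=\gamma_i-\bar x_i\bar s_i-\hat x_i\hat s_i\le\gamma_i-\bar x_i\bar s_i .$$
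Proposition 2.2 now gives $0\le\gamma-G(\bar z)+4\kappa\gamma$, that is, $\gamma\ge G(\bar z)/K$. ■

## 4. The step size

In this section $(z,c)$ is centered, and $d,\alpha,z_+,c_+$ belong to a step with parameter $\mu$. We write $f=G(z)/\mu$ and $f_+=G(z_+)/\mu$.

**Lemma 4.1.** *We have $\|d_0\|_H\le\frac1{90}$, $\ \|d\|_z\le\frac1{16}$ and $|c^Td|\le\sqrt\nu/15$. Moreover, $(z_+,c_+)$ is centered, and $\delta(z_+,c_+)\le0.006$.*

*Proof.* From $\|d_0\|_H^2=-(c+\ell)^Td_0\le0.011\|d_0\|_z$ and (2.1) we get $\|d_0\|_H\le\frac1{90}$. Hence
$$\|d\|_z\le\frac{\frac1{20}+\frac1{90}}{\sqrt{0.999}}\le\frac1{16},\qquad|c^Td|\le\frac{\sqrt\nu+0.01}{16}\le\frac{\sqrt\nu}{15}.$$
By Proposition 2.4 b), $z_+\in\mathcal Z\cap\operatorname{int}\mathcal D$. For $d'\in\mathcal L$, equation (2.5) gives
$$\begin{aligned}(c_++\nabla B(z_+))^Td'&=(\nabla B(z_+)-\ell-Hd)^Td'\\&\le\Big(\frac1{240}+0.001+\frac{0.001}{16}\Big)\|d'\|_z\le0.006\,\|d'\|_{z_+}.\end{aligned}$$
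Here we used (2.1) and both inequalities of Proposition 2.4 b). ■

We have no lower bound on an individual step size. Instead, we show that a step with $\alpha<\bar\alpha$ must decrease the gap at $z$.

**Lemma 4.2.** *We have $f_+-f\le-\dfrac{\sqrt\nu}{10}+40\nu\alpha$.*

*Proof.* Comparing $d$ with $0$ in (2.3), we obtain
$$f_+-f\le c^Td+\frac{\|d_0\|_H^2-\|d-d_0\|_H^2}{2\alpha}.$$
If $\|d-d_0\|_H=\frac1{20}$, the right-hand side is at most
$$\frac{\sqrt\nu}{15}-\frac1{1000\alpha}\le\frac{\sqrt\nu}{15}-\frac{\sqrt\nu}5\le-\frac{\sqrt\nu}{10}.$$
Otherwise $\alpha=\bar\alpha$, and the right-hand side is at most
$$\frac{\sqrt\nu}{15}+\frac{\sqrt\nu}{81}\le\frac{\sqrt\nu}{10}=-\frac{\sqrt\nu}{10}+40\nu\bar\alpha .\qquad■$$

Summing Lemma 4.2 and using $f\ge0$ gives the following.

**Corollary 4.3.** *Consider $k$ consecutive steps with the same $\mu$. Let $T$ be the sum of their step sizes, and let $f_0$ and $f_k$ be the first and last values of $f$. Then*
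$$f_k\le f_0+40\nu T,\qquad k\sqrt\nu\le10f_0+400\nu T .$$

It remains to bound $T$. For this we use that centered points nearly minimize their costs.

**Lemma 4.4.** *For every $z'\in\mathcal Z$, we have $c^T(z-z')\le2\nu$ and $c^T(z_+-z')\le2\nu$.*

*Proof.* Extend the restriction of $c+\nabla B(z)$ to $\mathcal L$ to a vector $\xi\in\mathbb R^{2m}$ with $\|\xi\|_z^*\le0.01$. By Proposition 2.4 a) and c),
$$c^T(z'-z)=(\xi-\nabla B(z))^T(z'-z)\ge0.99\|z'\|_z-\nu-0.01\sqrt\nu\ge-1.01\nu .$$
Adding $|c^Td|\le\sqrt\nu/15$ gives the second claim. ■

Finally, (2.4) shows that the quantity $X=c^Tz$ satisfies
$$X_+=(1-\alpha)(X+c^Td)+2\alpha f_+ .\tag{4.1}$$

## 5. Decrease of the proximity and complexity

We call a state $(z,\bar z,\bar\mu,\mu)$ *admissible* if $\bar z\in\mathcal Z$, $\ 0<\mu\le\bar\mu$, and $(z,J\bar z/\bar\mu)$ is centered. In an inner iteration from such a state,
$$\mu\le\bar\mu_+\le\bar\mu,\qquad\bar z_+=(1-\sigma)\bar z+\sigma z_+,\qquad\sigma=\frac{\alpha\bar\mu_+}\mu\in[\alpha,1).$$
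By Lemma 4.1 the new state is admissible. A decrease of $\mu$ also preserves admissibility.

### 5.1 Estimate of the gap at the average

**Lemma 5.1.** *Let the state be admissible, and let $R\ge2K\nu\bar\mu$. Then an inner iteration gives*
$$[G(\bar z_+)-R]_+\le\exp\Big(-\frac\alpha{2K}\Big)\,[G(\bar z)-R]_+ .$$

*Proof.* Put $E=G(\bar z)-R$ and $E_+=G(\bar z_+)-R$. The second inequality of Lemma 4.4, with $c=J\bar z/\bar\mu$ and with $z'$ from Lemma 3.4, gives
$$\langle\bar z,z_+-\bar z\rangle\le-\frac{G(\bar z)}K+2\nu\bar\mu\le-\frac EK .$$
The first inequality of Lemma 4.4, applied to the centered pair $(z_+,J\bar z_+/\bar\mu_+)$, gives in the same way
$$\langle\bar z_+,z_+-\bar z_+\rangle\le-\frac{E_+}K .$$
We have $\bar z_+-\bar z=\sigma(z_+-\bar z)=\frac\sigma{1-\sigma}(z_+-\bar z_+)$. Since $G$ is quadratic,
$$E_+-E=\tfrac12\langle\bar z+\bar z_+,\ \bar z_+-\bar z\rangle\le-\frac\sigma{2K}E-\frac\sigma{2K(1-\sigma)}E_+ .$$
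If $E_+>0$, it follows that $E>0$ and $E_+\le(1-\frac\sigma{2K})E$. Now use $\sigma\ge\alpha$. ■

### 5.2 Iteration complexity

**Lemma 5.2.** *Suppose that an inner loop starts from an admissible state with $\Psi\le\Lambda\tau$, where $\Lambda\ge1$. Then it ends after $O(\Lambda K\sqrt\nu)$ iterations.*

*Proof.* For each iterate of the loop, let $T$ be the sum of the preceding step sizes. At the start, $f_0\le40\Lambda K\nu$, and both $G(\bar z)$ and $K\nu\bar\mu$ are at most $\Lambda\tau\mu$. Lemma 5.1 with $R=2\Lambda\tau\mu$ shows that $G(\bar z)\le80\Lambda K\nu\mu$ throughout.

Each step multiplies $1-\mu/\bar\mu$ by $1-\alpha$. Hence $\bar\mu\le2\mu$ once $T\ge1$, and the first iterate with $T\ge1$ has $T\le2$. From that iterate on, Lemma 5.1 applies with $R=4K\nu\mu$. So every iterate with
$$T\ge T_1:=2+2K\log(80\Lambda)$$
satisfies $G(\bar z)\le5K\nu\mu$. Call these iterates *late*.

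At a late iterate, Lemma 4.4 with $z'=\bar z$ gives
$$0\le X\le\frac{2G(\bar z)}{\bar\mu}+2\nu\le12K\nu .$$
If the loop does not stop there, then $\Psi>\tau$, and so $f>\tau-5K\nu-2K\nu=33K\nu$. Therefore, for a step between two late iterates with $\Psi>\tau$, identity (4.1) and Lemma 4.1 give
$$X_+-X\ge54K\nu\alpha-\frac{\sqrt\nu}{15}.$$

Suppose that the $k$-th iterate is late and has $\Psi>\tau$. We sum the last inequality from the first late iterate, which has $T\le T_1+1$, to the $k$-th. With Corollary 4.3 we obtain
$$54K\nu(T-T_1-1)\le12K\nu+\frac{k\sqrt\nu}{15}\le12K\nu+27\Lambda K\nu+27\nu T .$$
Since $K\ge1$, this yields $T\le2T_1+3+\Lambda$.

Thus every iterate with $\Psi>\tau$, late or not, has $T=O(\Lambda K)$. By Corollary 4.3, its index is $O(\Lambda K\sqrt\nu)$. ■

**Lemma 5.3.** *Let $Q=K+\log(2\nu\Gamma)$. The starting procedure takes $O(Q\sqrt\nu)$ steps. With $\mu=\mu_0$, it returns an admissible state with $\Psi=O(Q\nu)$.*

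*Proof.* The pair $(z^0,c^0)$ is centered, so all later pairs are centered too. By induction, $c=\rho c^0+Jy/\mu_0$. After the first step, $y/(1-\rho)$ is a convex combination of iterates. By (2.1) and Proposition 2.4, the vector $c^0$ is nonnegative on $\mathcal D$, and $(c^0)^Tz^0\le2\nu$.

Let $T$ be the sum of the step sizes so far. Then $\rho\le e^{-T}$. Since $f_0=K\nu$, Corollary 4.3 gives $G(z)\le G_0(1+40T)$.

Let $(x,s)$ be a feasible preimage of $z$, and put $\lambda=\langle z^0,z\rangle/\min_ix_i^0s_i^0$. Then $x\le\lambda x^0$ and $s\le\lambda s^0$, so $\lambda z^0-z\in\mathcal D$. By Lemma 3.3,
$$\rho\,(c^0)^Tz\le2\nu\lambda\,e^{-T}\le2\nu K\Gamma(2+40T)\,e^{-T}.$$
So the stopping test is met once $T$ exceeds a constant multiple of $\log(2\nu K\Gamma)$. Hence $T=O(Q)$ throughout. By Corollary 4.3, there are $O(Q\sqrt\nu)$ steps, and $f=O(Q\nu)$ at all of them.

If $\|d'\|_z\le1$, then $z\pm d'\in\mathcal D$. Therefore $\|c^0\|_z^*\le(c^0)^Tz$. At termination $J\bar z/\bar\mu=c-\rho c^0$, and Lemma 4.1 gives
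$$\delta(z,J\bar z/\bar\mu)\le0.006+0.004 .$$
Since also $\mu_0\le\bar\mu\le2\mu_0$, the state is admissible.

It remains to bound $G(\bar z)$. By (4.1) and induction, after $k$ steps
$$X\le\max\{2\nu,\ 2\max f\}+\frac{k\sqrt\nu}{15}=O(Q\nu).$$
Since $y\in\mathcal D$ and $(c^0)^Tz_+\ge0$, we have
$$\begin{aligned}G(y_+)&=(1-\alpha)^2G(y)+\alpha(1-\alpha)\langle y,z_+\rangle+\alpha^2G(z_+)\\&\le(1-\alpha)G(y)+\alpha\langle y_+,z_+\rangle\le(1-\alpha)G(y)+\alpha\mu_0X_+ .\end{aligned}$$
Starting from $y=0$, this gives $G(y)=O(Q\nu\mu_0)$. Finally $G(\bar z)\le4G(y)$, so $\Psi=O(Q\nu)$. ■

**Theorem 5.4.** *Let $M$ be a $P_*(\kappa)$ matrix, let $(x^0,s^0)$ be strictly feasible, and let $0<\varepsilon\le G_0$. For any $\vartheta$-normal barrier $\beta$ for $\mathcal C$, Algorithm 1 returns $z\in\mathcal Z$ with $G(z)\le\varepsilon$ after*
$$O\Big(\frac{(1+\kappa)\sqrt\vartheta}{\theta(1-\theta)}\log\frac{2G_0}\varepsilon+\sqrt\vartheta\,\log(2\vartheta\Gamma)\Big)$$
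*steps. The implied constant is absolute.*

*Proof.* Apply Lemma 5.3, and then Lemma 5.2 with $\Lambda=O(Q/K)$. The starting procedure and the first inner loop together take $O(Q\sqrt\nu)$ steps.

Each later inner loop starts with $\Psi\le\tau/(1-\theta)$, so it takes $O(K\sqrt\nu/(1-\theta))$ steps. Since $\tau\mu_0=40G_0$, there are at most $\lceil\theta^{-1}\log(40G_0/\varepsilon)\rceil$ such loops. At termination, $G(z)\le\tau\mu\le\varepsilon$. ■

**Corollary 5.5.** *Under the assumptions of Theorem 5.4, let $r=\operatorname{rank}M\ge1$, $\ n\ge2$, and let $\theta$ be constant. Use whichever has the smaller parameter: the logarithmic barrier with $A=I$, or the barrier of Corollary 3.2 with $m\le2r+1$. Then the number of iterations is bounded by (1.2). In particular, if $G_0=n$, $\ \min_ix_i^0s_i^0\ge n^{-O(1)}$ and $\varepsilon\le1$, it is*
$$O\Big((1+\kappa)\min\{\sqrt r\,\log n,\ \sqrt n\}\,\log\frac n\varepsilon\Big).$$

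*Proof.* We have $\vartheta\le\min\{n,\ 64(2r+1)(4+\log n)^2\}$ and $\Gamma\ge n$. Hence $\log(2\vartheta\Gamma)=O(\log\Gamma)$, and Theorem 5.4 applies. ■

**Remark 5.6.** The results above count steps in real arithmetic. We indicate how a step is carried out for the barrier (3.1).

The $w_i$ are the $\ell_p$ Lewis weights of $A_v=\operatorname{diag}(Av)^{-1}A$. Relative accuracy $\varepsilon'$ requires $O(p^3\log(np/\varepsilon'))$ leverage-score computations [5], each costing $O(nm^2)$ operations. With $W=\operatorname{diag}(w)$ and $\Pi_{ij}=w_j(u_i^Tu_j)^2$, one has (compare [10])
$$\nabla\phi=-A_v^Tw,\qquad\nabla^2\phi=A_v^TW\big[(p+1)I-p^2\,\Pi\,(2I+(p-2)\Pi)^{-1}\big]A_v .$$
The inverse is applied by a Neumann series with ratio $1-2/p$. An evaluation therefore costs $nm\min\{n,m^2\}$ operations, up to logarithmic factors.

The gradient and Hessian of $\beta_*$ at $g$ are $-y$ and $\nabla^2\beta(y)^{-1}$, where $y$ minimizes $g^Ty+\beta(y)$. The first $y$ is found once, by ordinary convex path-following from $A^\dagger s^0$. Since $\|d\|_z\le\frac1{16}$, a bounded number of Newton steps updates it afterwards. Problem (2.2) reduces to an eigenvalue decomposition of order $m$ and a scalar equation [13].

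To recover a feasible pair from the output $(g,v)$, refine $y$ until $x'=64p^2w/(Ay)$ satisfies $\|g-A^Tx'\|_y^*<1/(p+1)$. Here $w$ is taken at $y$. Then solve
$$A^T\operatorname{diag}\big(x'/(Ay)\big)A\,h=g-A^Tx' .$$
Since $\nabla^2\beta(y)$ is at most $p+1$ times the matrix on the left, $\|h\|_y<1$. So $x=x'\,A(y+h)/(Ay)$ is positive and satisfies $A^Tx=g$. The pair $(x,Av)$ is feasible for (LCP) and has gap $G(z)$.
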